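# On the approximation of the dual gap function; deterministic and randomized complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

The dual gap function measures the error of a candidate solution of a monotone variational inequality. Perakis and Zaretsky approximate it within a factor $\rho^2$ by one quadratic program, when the symmetrized Jacobians at any two feasible points are comparable within a factor $\rho$. We determine how far this guarantee can be improved by methods that query the problem function and its derivatives at feasible points, for $\rho\ge2$ and in dimension $n$ large relative to $\rho$.

For fixed $\rho$ and $\varepsilon$, a deterministic method needs exponentially many queries in $n$ to reach the factor $(1-\varepsilon)\rho^2/4$. For randomized methods with $k$ queries, the best factor is $\Theta(\rho+\rho^2/k)$ whenever $n\ge C\rho^5\ln(2k)$, where $C$ is an absolute constant. With randomization, the factor $\rho+1$ takes $O(\rho^3)$ queries in every dimension, while $\rho-1$ takes exponentially many. For symmetric problems the corresponding threshold is $\frac12\ln\rho$, up to an additive constant, and a deterministic method attains it.

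**Key Words:** Variational inequalities, Dual gap function, Jacobian similarity, Oracle complexity, Randomization

**AMS Subject Classifications:** Primary 90C33; Secondary 90C60, 68Q25

## 1 Introduction

Equilibrium models, saddle point problems and convex programs can all be written as variational inequality problems (VIPs). Given a compact convex set $K\subseteq\mathbb R^n$ and a monotone function $f$, the task is to find $x^*\in K$ with $f(x^*)'(y-x^*)\ge0$ for all $y\in K$. The standard measure of the error of a point $x\in K$ is the *dual gap function*

$$C_d(x)=\max_{y\in K} f(y)'(x-y). \tag{1}$$

This function also has an algorithmic role. Every $y\in K$ gives a cut $f(y)'(x^*-x)\le -f(y)'(x-y)$ that is valid for all solutions, and $C_d(x)$ is the largest depth of such a cut.

Perakis and Zaretsky [15] introduced cuts obtained from (1) into the geometric framework of Magnanti and Perakis [10]. Since (1) is a nonconcave maximization problem, they replaced it by a quadratic model. Their assumption, *Jacobian similarity* with constant $\rho$, extends the Hessian similarity of Sun [16]. Under this assumption the optimal value $C_d^1(x)$ of the model satisfies

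$$C_d^1(x)\le C_d(x)\le\rho^2C_d^1(x) \tag{2}$$

(see [15, Proposition 2 and Lemma 2]). We know of no better guarantee for this class.

Other work on (1) addresses different questions. The function $C_d$ is a section of the Fitzpatrick function [5] of $f$ plus the normal cone of $K$. Accuracy certificates (Nemirovski, Onn and Rothblum [13]) bound $C_d$ from above at points that a method constructs itself. Juditsky and Nemirovski [8] treat operators given by conic representations. Karimireddy, Stich and Jaggi [9] use a condition close to Hessian similarity to analyze Newton's method. The closest hardness results we know are those of Anagnostides, Farina, Sandholm and Zhang [1]. They show that recognizing a weak (Minty) solution is coNP-complete and that finding one can take exponentially many queries, in a setting without monotonicity.

Our goal is to find the best factor that can replace $\rho^2$ in (2) when a method may query $f$ and its derivatives at further feasible points. For $\rho\ge2$, we establish the following.

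- **Deterministic methods gain at most a factor of about four.** Reaching $(1-\varepsilon)\rho^2/4$ takes at least $\exp(\Omega(\varepsilon^2n/\rho^4))-1$ queries (Theorem 1).
- **Randomized methods replace $\rho^2$ by $\rho$.** Any factor $\gamma>\rho$ can be reached, with a certificate, in an expected $O(1+\rho^2/(\sqrt\gamma-\sqrt\rho)^2)$ queries in every dimension (Theorem 2).
- **Both the factor and its cost are essentially optimal.** For fixed $\rho$, any fixed factor below $\rho-1+1/\rho$ takes exponentially many queries (Theorem 3). When $n\ge C\rho^5\ln(2k)$, the best factor with $k$ queries is $\Theta(\rho+\rho^2/k)$ (Theorem 4 and Corollary 1).
- **Symmetry makes the threshold logarithmic.** For gradients, a deterministic method reaches $(1+\varepsilon)(2+\frac12\ln\rho)$ with a number of queries independent of $n$. For $\rho\ge e^{16}$, reaching $\frac12\ln\rho-7$ takes $\frac13\exp((n-1)/(4\rho))$ queries, even with randomization (Theorems 5 and 6).

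The upper bounds hold on every compact convex set with nonempty interior, and the lower bounds hold on Euclidean balls. All our hard instances are $C^\infty$, $1/\rho$-strongly monotone and $2\rho$-Lipschitz. The projection method therefore solves the VIPs themselves at a linear rate independent of $n$.

The rest of this section fixes the model. Section 2 treats deterministic methods. Section 3 presents the randomized scheme, and Section 4 proves the matching lower bounds. Section 5 treats symmetric problems, and Section 6 concludes.

### 1.1 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\operatorname{sym}A=(A+A')/2$, $A[y]=y'Ay$ and $t_+=\max\{t,0\}$. A dot denotes the derivative of a function of one variable.

#### 1.1.1 Jacobian Similarity

**Assumption 1** *The set $K$ is compact and convex with nonempty interior, and $f$ is continuously differentiable near $K$.*

**Assumption 2** *For a known $\rho\ge2$, the matrices $H(y)=\operatorname{sym}\nabla f(y)$ satisfy $0\preceq H(y)\preceq\rho H(z)$ for all $y,z\in K$.*

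We call $f$ *admissible* if both assumptions hold. By translation, the point at which we evaluate the gap is always $x=0\in K$. Set

$$g=-f(0),\qquad v(y)=-f(y)'y,\qquad V=V(f)=C_d(0)=\max_{y\in K}v(y).$$

Integration along the segment $[0,y]$ gives

$$v(y)=g'y-\int_0^1H(ty)[y]\,dt. \tag{3}$$

For a matrix $G\succeq0$, let $\varphi(G)=\max_{y\in K}\{g'y-G[y]\}$. Then $C_d^1(0)=\varphi(\rho H(0))$. The next lemma is the argument behind (2).

**Lemma 1** *Let $f$ be admissible and let $G$ be a convex combination of matrices $H(y)$, $y\in K$. If $\bar y$ attains $\varphi(\rho G)$, then*
$$0\le\varphi(\rho G)\le v(\bar y)\le V\le\varphi(G/\rho)\le\rho^2\varphi(\rho G).$$

**Proof.** We have $G/\rho\preceq H(y)\preceq\rho G$ on $K$. Together with (3) and $0\in K$, this gives all the inequalities but the last. For the last, note that $u=y/\rho^2\in K$ satisfies $g'u-\rho G[u]=\rho^{-2}(g'y-G[y]/\rho)$. ■

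**Lemma 2** *Let $M$ be symmetric with spectrum in $[1/p,p]$, and put $M_c=(1-c)I+cM$. Then $M_c\preceq pM_{\tilde c}$ for all $c,\tilde c\in[0,1]$.*

**Proof.** The matrices have a common eigenbasis. Each eigenvalue stays in $[1,p]$ for all $c$, or in $[1/p,1]$ for all $c$. ■

#### 1.1.2 Methods and Queries

A method knows $K$ and $\rho$. A *query* at $y\in K$ returns $f(y)$ and all derivatives of $f$ that exist at $y$. Queries may be adaptive, and computation between them is free. The methods we construct use only $f$, $\nabla f$ and exact solutions of convex quadratic programs over $K$ or a hyperplane section of $K$.

**Definition 1** A deterministic method *achieves the factor* $\gamma$ if, for every admissible $f$, it outputs a number $\hat V$ with $\hat V\le V\le\gamma\hat V$. A randomized method must do so with probability at least $2/3$ for every admissible $f$.

Unless an expectation is mentioned, the number of queries is counted in the worst case. A method that finds a cut of depth at least $V/\gamma$ achieves the factor $\gamma$ with one more query. Hence our lower bounds also apply to finding deep cuts.

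**Lemma 3** *Let $(f_A,f_B)$ be a random pair of admissible functions with $V(f_B)>\gamma V(f_A)$. Run a method achieving the factor $\gamma$ on both, using the same random seed, independent of the pair. The two runs receive identical answers with probability at most $2/3$. For a deterministic method they never do.*

**Proof.** No output is correct for both functions, and identical answers lead to identical outputs. Both runs are correct with probability at least $1/3$, and always in the deterministic case. ■

We also use the standard estimate for spherical caps [2, Lemma 2.2]. If $w$ is uniform on the unit sphere of an $m$-dimensional subspace, $|y|\le R$ and $\delta>0$, then

$$\Pr(w'y\ge\delta)\le\exp\big(-m\delta^2/(2R^2)\big). \tag{4}$$

# On Asymmetric VIPs

## 2 The Limits of Deterministic Schemes

### 2.1 Motivation

We construct two nearly affine functions, one with gap about $1/(2\rho)$ and one with gap about $\rho/8$. They differ through a direction $w$ that is almost orthogonal to every difference of two queried points. A Lipschitz correction then makes their values agree at all these points. A second correction, on tiny balls, makes both Jacobians equal to $I$ there.

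The ingredients are classical: the resisting oracle of Nemirovski and Yudin [14], the union bound of Johnson and Lindenstrauss [7], and McShane's extension formula [11]. The second correction uses a logarithmic cutoff, as in the study of large rotations with small strain (see John [6]).

### 2.2 The Lower Bound

**Theorem 1** *Let $\rho\ge2$, $0<\varepsilon<1$ and $n\ge2$, and let $K$ be the ball of radius $\rho$ about the origin. If*
$$k+1\le\exp\Big(\frac{\varepsilon^2(n-1)}{576\rho^4}\Big),$$
*then no deterministic method with $k$ queries achieves the factor $(1-\varepsilon)\rho^2/4$.*

**Proof.** Fix a unit vector $g$ and set

$$\eta=\frac\varepsilon3,\quad p=(1-\eta)\rho>1,\quad\lambda=\frac{p+1/p}2,\quad\beta=\frac{p-1/p}2,\quad\theta=\frac\eta{4\rho^2},\quad\kappa=\frac\eta{2\rho}.$$

Answer each query $y$ as though, near $y$, the function were

$$u\mapsto\lambda y-g+(u-y). \tag{5}$$

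Let $Y$ consist of the resulting query points and the origin. We construct two admissible functions that agree with (5) near every $y\in Y$.

*Step 1: the hidden direction.* There is a unit vector $w\perp g$ such that

$$|w'(y-\tilde y)|\le\theta|y-\tilde y|\quad\text{for all }y,\tilde y\in Y. \tag{6}$$

Indeed, by (4), a uniform unit vector in $g^\perp$ violates (6) with probability at most $k(k+1)e^{-(n-1)\theta^2/2}<1$.

Let $r>0$ be at most a quarter of the distance between any two points of $Y$, and define

$$\omega_0(u)=\min_{y\in Y}\big\{w'y+2\theta(|u-y|-r)_+\big\}.$$

This function is $2\theta$-Lipschitz. By (6), it equals $w'y$ on the ball $B(y,r)$ for every $y\in Y$. Convolve it with a smooth probability density supported in $B(0,r/2)$. The result $\omega$ is smooth, satisfies $|\nabla\omega|\le2\theta$, and equals $w'y$ on $B(y,r/2)$.

*Step 2: the two functions.* Put

$$f_A^0(u)=\lambda u-g,\qquad f_B^0(u)=\lambda u-g-2\beta\big(w'u-\omega(u)\big)g.$$

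On $B(y,r/2)$, each has the form $\lambda y-g+J(u-y)$. Here $J=\lambda I$ for $f_A^0$, and $J=\lambda I-2\beta gw'$ for $f_B^0$.

Choose a smooth function $\chi:[0,\infty)\to[0,1]$ that equals one near zero, is supported in $[0,r/2)$, and satisfies $|t\dot\chi(t)|\,\|I-J\|\le\kappa$ for both matrices $J$. Such a function exists because $\int_0^{r/2}dt/t$ diverges. Obtain $f_A$ and $f_B$ from $f_A^0$ and $f_B^0$ by setting

$$f(u)=f^0(u)+\sum_{y\in Y}\chi(|u-y|)\,(I-J)(u-y).$$

Both functions agree with (5) near each point of $Y$.

*Step 3: admissibility.* At every point, $\nabla f=(1-c)I+cJ+E$ with $c\in[0,1]$ and $\|E\|\le\kappa$. Inside the balls $B(y,r/2)$, this follows from the bound on $t\dot\chi(t)$. Outside them $c=1$, and $E$ is either zero or $2\beta g\nabla\omega'$, whose norm is at most $4\beta\theta\le\kappa$.

The matrix $M=\operatorname{sym}J$ has its spectrum in $\{\lambda,\lambda\pm\beta\}\subset[1/p,p]$. Since $M_c\succeq I/p$ and $\kappa p\le\eta/2$, we obtain

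$$(1-\eta/2)M_c\preceq H\preceq(1+\eta/2)M_c.$$

By Lemma 2, the similarity constant is at most $p(1+\eta/2)/(1-\eta/2)\le\rho$.

*Step 4: the gaps.* Clearly $V(f_A^0)=1/(4\lambda)$. For $f_B^0$, take $z=(\lambda g+\beta w)/2\in K$. Since $\lambda^2-\beta^2=1$, we have $Mz=g/2$, and so $g'z=\lambda/2$ and $M[z]=\lambda/4$. Also $\omega(0)=0$, whence

$$2\beta|g'z|\,|\omega(z)|\le4\beta\theta|z|^2\le\kappa p\,M[z]\le\frac\eta2\cdot\frac\lambda4.$$

It follows that

$$V(f_B^0)\ge g'z-M[z]-2\beta(g'z)\omega(z)\ge(1-\eta/2)\lambda/4.$$

The ratio of the two gaps is therefore at least

$$(1-\eta/2)\lambda^2\ge(1-\eta/2)(1-\eta)^2\rho^2/4>(1-\varepsilon)\rho^2/4.$$

These estimates do not depend on $r$. Passing from $f^0$ to $f$ changes each gap by at most $\rho\|I-J\|r/2$. For small $r$ we thus have $V(f_B)>(1-\varepsilon)(\rho^2/4)V(f_A)$, and Lemma 3 applies. ■

## 3 A Randomized Approximation Scheme

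### 3.1 Motivation

Suppose that a quadratic model predicts a large value at $y$, but $v(y)$ is small. By (3), the average of $H(ty)[y]$ over $t\in[0,1]$ is then large. A random point of the segment reveals this curvature in expectation, and we add its symmetrized Jacobian to the model. Accumulating matrices in this way is familiar from sequential experimental design (see Wynn [17]). Lemma 1 turns the accumulated matrix into an upper bound on $V$.

### 3.2 The Scheme

Fix a target factor $\gamma>\rho$ and put $\tau=(\sqrt{\gamma/\rho}-1)/\rho$. Ties are broken by a fixed measurable rule.

**The Randomized Approximation Scheme**

1. Query the origin and set $G_0=H(0)$. Query a maximizer $\bar y$ of $g'y-\rho G_0[y]$ over $K$, and set $L_0=v(\bar y)$.
2. At iteration $j=0,1,\dots$:

   (a) Compute $U_j=\varphi\big(G_j/(\rho(1+j\tau))\big)$. If $U_j\le\gamma L_j$, stop and return $L_j$, $U_j$ and a queried point of value $L_j$.

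   (b) Find $y_j$ minimizing $G_j[y]$ over $K_j=\{y\in K\mid g'y=2L_j\}$.

   (c) Query $y_j$ and set $L_{j+1}=\max\{L_j,v(y_j)\}$.

   (d) Draw $t_j$ uniformly from $[0,1]$. Query $B_j=H(t_jy_j)$ and set $G_{j+1}=G_j+\tau B_j$.

Let $T$ be the index at which the scheme stops. It then has made $2+2T$ queries.

### 3.3 Complexity Bounds

**Theorem 2** *Under Assumptions 1 and 2, the scheme is well defined. Its output always satisfies $L_T\le V\le U_T\le\gamma L_T$, and*
$$\mathbb E\,T\le\frac{2\rho^2}{(\sqrt\gamma-\sqrt\rho)^2}.$$

The matrix $G_j/(1+j\tau)$ is a convex combination of symmetrized Jacobians, so Lemma 1 gives $L_j\le V\le U_j$. If $L_0=0$, the same lemma gives $U_0=0$ and $T=0$. We may therefore assume that $L_0>0$.

The bound on $T$ rests on two propositions about the potential

$$\Phi_j=\frac1{L_j}\min_{y\in K_j}G_j[y],$$

where the minimum over an empty set is $+\infty$.

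**Proposition 1** *We have $\Phi_0\ge1/\rho$. If $j<T$, then $K_j\ne\emptyset$ and $\Phi_j\le(\rho/\gamma)(1+j\tau)$.*

**Proof.** For $y\in K_0$, Lemma 1 gives $2L_0-\rho G_0[y]\le\varphi(\rho G_0)\le L_0$. This is the first claim.

If $j<T$, some $z\in K$ satisfies $G_j[z]<\rho(1+j\tau)(s-\gamma L_j)$, where $s=g'z$. In particular, $s>\gamma L_j>2L_j$. Thus $y=(2L_j/s)z$ belongs to $K_j$, and

$$G_j[y]\le4L_j^2\rho(1+j\tau)\frac{s-\gamma L_j}{s^2}\le\frac\rho\gamma(1+j\tau)L_j.$$

The last step uses $(s-a)/s^2\le1/(4a)$ for $a>0$. ■

Set $\sigma=1/(\rho+1/\tau)\le1/\rho$. For $j<T$, define

$$r_j=\frac{L_{j+1}}{L_j},\qquad X_j=\sigma\Big(r_j-1+\frac{B_j[y_j]}{L_j}\Big).$$

**Proposition 2** *On the event $j<T$,*
$$\Phi_{j+1}\ge\Phi_j+X_j,\qquad0\le X_j\le\sigma(1+\rho^2/\gamma),\qquad\mathbb E[X_j\mid t_0,\dots,t_{j-1}]\ge\sigma.$$

**Proof.** By (3), $v(y_j)\le g'y_j=2L_j$. Hence $1\le r_j\le2$ and $X_j\ge0$.

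Let $y\in K_{j+1}$, so that $u=y/r_j\in K_j$. The optimality of $y_j$ gives $G_j[u]\ge G_j[y_j]+G_j[u-y_j]$. Moreover, $G_j\succeq G_0\succeq B_j/\rho$. The triangle and Cauchy–Schwarz inequalities give

$$B_j[y_j]\le\Big(\sqrt{B_j[u-y_j]}+\sqrt{B_j[u]}\Big)^2\le\Big(\rho+\frac1\tau\Big)\Big(\frac{B_j[u-y_j]}\rho+\tau B_j[u]\Big).$$

Combining these facts, we get $G_{j+1}[u]\ge G_j[y_j]+\sigma B_j[y_j]$. Multiply by $r_j^2/L_{j+1}$ and minimize over $y$ to obtain

$$\Phi_{j+1}\ge r_j\big(\Phi_j+\sigma B_j[y_j]/L_j\big).$$

In particular the potential is nondecreasing, so $\Phi_j\ge1/\rho\ge\sigma$. Therefore $r_j\Phi_j\ge\Phi_j+\sigma(r_j-1)$, which proves the first claim.

Next, Assumption 2 implies $B_j\preceq\rho G_j/(1+j\tau)$. By Proposition 1, $B_j[y_j]/L_j\le\rho^2/\gamma$, which proves the second claim.

Finally, $y_j$ and $r_j$ are determined before $t_j$ is drawn. By (3), the conditional expectation of $B_j[y_j]$ equals $2L_j-v(y_j)$. This is at least $(2-r_j)L_j$, which proves the third claim. ■

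**Proof of Theorem 2.** For an integer $N$, let $S=\min\{T,N\}$. If $S\ge1$, the two propositions and $\sigma\le1/\rho$ give

$$\sum_{j<S}X_j\le\Phi_{S-1}-\Phi_0+X_{S-1}\le\frac\rho\gamma(1+\tau S)-\frac1\rho+\sigma+\frac{\sigma\rho^2}\gamma\le\frac\rho\gamma(2+\tau S).$$

The final bound also holds when $S=0$. The event $j<T$ depends only on $t_0,\dots,t_{j-1}$, so the expectation of the sum is at least $\sigma\mathbb ES$.

Write $q=\sqrt{\gamma/\rho}$. Then $\tau=(q-1)/\rho$ and $\sigma=\tau/q$. Thus $\tau(q-1)\mathbb ES\le2$, that is, $\mathbb ES\le2\rho/(q-1)^2$. Letting $N\to\infty$ completes the proof. ■

**Remarks:**

1. The factor $\rho+1$ takes $O(\rho^3)$ expected queries, and the factor $2\rho$ takes $O(\rho)$. By Markov's inequality, truncating the scheme gives the same orders in the sense of Definition 1.

2. Randomness is used only in Step 2(d). The same bound on $T$ holds deterministically if $t_j$ is a mean value point of the integral in (3). Theorem 1 shows that, for large $\rho$, a deterministic method cannot find such points with few queries.

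## 4 Lower Bounds for Randomized Schemes

Throughout this section, $K$ is the ball of radius $\rho$ about the origin and

$$D=\rho-1+1/\rho.$$

Note that $3\rho/4\le D\le\rho$. Given $\delta>0$, fix a smooth function $\psi$ with

$$0\le\dot\psi\le1,\qquad\psi(t)\ge0,\qquad t-\delta\le\psi(t)\le t_+. \tag{7}$$

One can take the integral of a smooth step that rises from $0$ to $1$ on $[0,\delta]$.

### 4.1 The Threshold

We modify an affine function inside a random cap. Hiding a cap is a standard device in oracle lower bounds for convex bodies (see Brieden et al. [3]). Here the modification is chosen to exhaust the allowed similarity constant in two opposite ways. It multiplies one eigenvalue by $\rho$ and divides another by $\rho$.

For orthonormal vectors $e$ and $w$, put

$$\beta=\sqrt{D-1}=\frac{\rho-1}{\sqrt\rho},\qquad b=-2\beta e+\beta^2w,\qquad Q_{e,w}(y)=\psi(w'y-\delta)\,b.$$

The function $Q_{e,w}$ vanishes near every point with $w'y<\delta$.

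**Lemma 4** *For $0<a\le1$, the function $f(y)=y-ae+Q_{e,w}(y)$ is admissible. Some $z\in K\cap\operatorname{span}\{e,w\}$ satisfies $v(z)\ge a^2D/4-\delta\rho^{3/2}$.*

**Proof.** The matrix $M=I+\operatorname{sym}(bw')$ is the identity on $\{e,w\}^\perp$. In the basis $e,w$ it is

$$\begin{pmatrix}1&-\beta\\-\beta&1+\beta^2\end{pmatrix}.$$

This block has determinant $1$ and trace $\rho+1/\rho$, so its eigenvalues are $\rho$ and $1/\rho$. Each $H(y)$ is a convex combination of $I$ and $M$. Admissibility follows from Lemma 2.

Take $z=a(De+\beta w)/2\in K$. Then $Mz=ae/2$ and $b'z=-a\beta(D+1)/2<0$. By (7), $\psi(w'z-\delta)\ge w'z-2\delta$. Therefore

$$v(z)\ge ae'z-M[z]-2\delta|b'z|=a^2D/4-\delta a\beta(D+1).$$

Finally, $\beta(D+1)=(\rho-1)(\rho+1/\rho)/\sqrt\rho\le\rho^{3/2}$. ■

**Theorem 3** *Let $\rho\ge2$, $n\ge2$ and $1\le\gamma<D$. Every randomized method that achieves the factor $\gamma$ on $K$ makes at least*
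$$\frac13\exp\Big(\frac{(n-1)(D-\gamma)^2}{50\rho^5}\Big)$$
*queries.*

**Proof.** Set $\delta=(D-\gamma)/(5\rho^{3/2})$. Fix a unit vector $e$, and let $w$ be a uniform unit vector in $e^\perp$. Put $f_A(y)=y-e$ and $f_B=f_A+Q_{e,w}$. Then $V(f_A)=1/4$, whereas Lemma 4 gives $V(f_B)>\gamma/4$.

The queries of the run on $f_A$ are independent of $w$. The two runs receive identical answers unless one of these queries satisfies $w'y\ge\delta$. With $k$ queries, (4) bounds the probability of this event by $k\exp(-(n-1)\delta^2/(2\rho^2))$. By Lemma 3, this quantity is at least $1/3$. ■

### 4.2 The Cost of Reaching the Threshold

We now show that the term $\rho^2/k$ is necessary.

**Theorem 4** *There is an absolute constant $C_0$ with the following property. If $\rho\ge2$, $k\ge1$ and $n\ge C_0k\rho^4\ln(2k)$, then no randomized method with $k$ queries achieves the factor $\rho^2/(50k)$ on $K$.*

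We need a monotone function that penalizes the largest of $2k$ coordinates but reveals only one new coordinate per query. The offsets below follow Nemirovski [12], and the random rotation argument follows the pattern in Carmon et al. [4]. The gradient of a smoothed maximum would either have too large a Jacobian or reveal many coordinates at once. We use instead the increments of a smoothed *running* maximum, which form an asymmetric function with a bounded Jacobian.

Let $m=2k$, and let $u_1,\dots,u_m$ be orthonormal. Starting from $S_0=0$, define

$$\zeta_i(y)=u_i'y-3i\delta,\qquad a_i=\psi(\zeta_i-S_{i-1}),\qquad S_i=S_{i-1}+a_i,\qquad P_j(y)=\sum_{i\le j}a_i(y)u_i.$$

The function $P_j$ depends only on $u_1,\dots,u_j$ and on the projection of $y$ onto their span.

**Proposition 3** *For $1\le j\le m$, the following hold.*

*(a) $0\preceq\operatorname{sym}\nabla P_j\preceq2I$ and $\|\nabla P_j\|\le2$.*

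*(b) $S_j\ge\zeta_j-\delta$ and $P_j(y)'y\ge S_j^2/2$.*

*(c) If $(u_i-u_j)'y\le\delta$ for all $i>j$, then $a_i=0$ near $y$ for all $i>j$.*

**Proof.** (a) Fix a direction $d$. For $i\le j$, write $\alpha_i=\nabla a_i'd$ and $\xi_i=u_i'd$. Differentiation gives $\alpha_i=c_i(\xi_i-\sum_{l<i}\alpha_l)$ with $c_i\in[0,1]$. Hence $\alpha_i(\xi_i-\sum_{l<i}\alpha_l)\ge\alpha_i^2$. Summing over $i$, we obtain

$$d'\nabla P_jd=\alpha'\xi\ge\sum_i\alpha_i^2+\sum_{l<i}\alpha_l\alpha_i=\frac12|\alpha|^2+\frac12\Big(\sum_i\alpha_i\Big)^2.$$

Thus $\alpha'\xi\ge0$ and $|\alpha|\le2|\xi|\le2|d|$, which proves (a).

(b) The first inequality follows from (7). If $a_i>0$, then (7) also gives $a_i\le\zeta_i-S_{i-1}$, and so $u_i'y\ge S_i$. Consequently $P_j(y)'y\ge\sum_{i\le j}a_iS_i\ge S_j^2/2$.

(c) For $i>j$, part (b) and $S_{i-1}\ge S_j$ give

$$\zeta_i-S_{i-1}\le\zeta_i-\zeta_j+\delta\le\delta-3\delta+\delta<0.$$

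By continuity, the argument of $\psi$ remains negative near $y$. ■

**Proof of Theorem 4.** Let $(u_1,\dots,u_m,w)$ be a uniformly random orthonormal frame. Set

$$\delta=\frac1{100\rho\sqrt m},\qquad\Lambda=\frac{\rho-1}2,\qquad g=\frac1{\sqrt m}\sum_{i\le m}u_i,\qquad e=\frac1{\sqrt k}\sum_{i>k}u_i,$$

$$f_A(y)=y-g+\Lambda P_m(y),\qquad f_B(y)=y-g+\Lambda P_k(y)+Q_{e,w}(y).$$

*Step 1: admissibility.* For $f_A$, Proposition 3(a) gives $I\preceq H\preceq\rho I$. For $f_B$, the matrix $H$ is block diagonal with respect to $\operatorname{span}\{u_1,\dots,u_k\}$ and its orthogonal complement. The first block lies between $I$ and $\rho I$, and Lemma 4 covers the second.

*Step 2: the gaps.* By Proposition 3(b), $u_i'y\le S_m+4m\delta$ for every $i$. Thus, for $f_A$,

$$v(y)\le\sqrt m\,S_m-\frac\Lambda2S_m^2+4m^{3/2}\delta\le\frac m{\rho-1}+\frac m{25\rho}\le\frac{4.08\,k}\rho.$$

For $f_B$, take the point $z$ of Lemma 4 with $a=1/\sqrt2$. It is orthogonal to $u_1,\dots,u_k$. Hence $P_k(z)=0$ and $g'z=ae'z$, so

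$$V(f_B)\ge\frac D8-\frac{\sqrt\rho}{100\sqrt m}\ge\frac{3\rho}{32}-\frac\rho{200}>0.088\,\rho.$$

It follows that $V(f_B)>\frac{\rho^2}{50k}V(f_A)$.

*Step 3: the answers.* We may assume that the method makes exactly $k$ queries. Consider a reference run in which the $j$th query $y^j$ is answered using the function $y-g+\Lambda P_j(y)$. Then $y^j$ is determined by the seed and by $g,u_1,\dots,u_{j-1}$.

Condition on these data. The law of the frame is invariant under all orthogonal maps that fix $g,u_1,\dots,u_{j-1}$. The unit vectors $w$ and $(u_i-u_j)/\sqrt2$, for $i>j$, are orthogonal to these $j$ vectors. Each of them is therefore uniform on the unit sphere of a subspace of dimension $n-j$.

Call the reference run *bad* if, for some $j\le k$, either $w'y^j\ge\delta$ or $(u_i-u_j)'y^j>\delta$ for some $i>j$. This is a union of at most $km$ events. By (4), its probability is at most

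$$2k^2\exp\Big(-\frac{(n-k)\delta^2}{4\rho^2}\Big)=2k^2\exp\Big(-\frac{n-k}{8\cdot10^4\,k\rho^4}\Big).$$

This is less than $1/3$ if $C_0$ is large enough.

If the run is not bad, Proposition 3(c) shows that $f_A$, $f_B$ and the $j$th reference function agree near $y^j$, for every $j$. By induction, the runs on $f_A$ and $f_B$ both coincide with the reference run. Lemma 3 completes the proof. ■

**Corollary 1** *There is an absolute constant $C$ such that, for $\rho\ge2$, $k\ge1$ and $n\ge C\rho^5\ln(2k)$, the infimum $\gamma^*$ of the factors achieved on $K$ by randomized methods with $k$ queries satisfies*
$$\frac1{52}\Big(\rho+\frac{\rho^2}k\Big)\le\gamma^*\le\Big(\sqrt\rho+\rho\sqrt{18/k}\Big)^2\le36\Big(\rho+\frac{\rho^2}k\Big).$$

**Proof.** For $k=1$, the upper bound follows from (2). For $k\ge2$, run the scheme of Section 3 with $\gamma=(\sqrt\rho+\rho\sqrt{18/k})^2$, so that $\mathbb ET\le k/9$. It needs more than $k$ queries only if $T\ge\lfloor k/2\rfloor\ge k/3$. This has probability at most $1/3$.

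For the lower bound, apply Theorem 3 with $\gamma=\rho/2$. Since $D-\gamma\ge\rho/4$, it gives $\gamma^*\ge\rho/2$ when $C$ is large enough. If $k\le\rho$, Theorem 4 gives $\gamma^*\ge\rho^2/(50k)$. If $k>\rho$, that inequality follows from $\gamma^*\ge\rho/2$. The two bounds together yield the claim. ■

# On Symmetric VIPs

## 5 A Logarithmic Threshold

In this section, all methods and guarantees refer to admissible functions that also satisfy the following assumption.

**Assumption 3** *We have $f=\nabla F$ for a twice continuously differentiable function $F$.*

Convexity gives the classical inequality $V\le\Delta$, where $\Delta=F(0)-\min_KF$. We show that a search along a single segment recovers $\Delta$ up to a logarithmic factor, and that this loss cannot be avoided.

### 5.1 A Deterministic Scheme

**Theorem 5** *Under Assumptions 1–3 and for $0<\varepsilon\le1$, a deterministic method achieves the factor $(1+\varepsilon)(2+\frac12\ln\rho)$ with $O(\rho^2\ln(2/\varepsilon)+\varepsilon^{-1}\ln\rho)$ queries.*

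We first establish the estimate along a segment.

**Lemma 5** *Let $h\in C^1[0,1]$ satisfy $\lambda\le-\dot h\le\rho\lambda$ for some $\lambda\ge0$, and suppose that $\int_0^1h>0$. Put $\mu=\max_{t\in[0,1]}th(t)$. Then $\int_0^1h\le(2+\frac12\ln\rho)\mu$, and every maximizer is at least $1/(8\rho)$.*

**Proof.** We have $h(0)>0$ and $\mu>0$. If $\lambda=0$, then $h$ is constant and both claims are clear. Otherwise, set $t_0=\sqrt{\mu/(\rho\lambda)}$ and $t_1=\sqrt{\mu/\lambda}$.

If $t_0\ge1$, then $h(t)\le\mu+\rho\lambda(1-t)$ and $\rho\lambda\le\mu$, so the integral is at most $3\mu/2$. If $t_0<1$, we split it into three parts.

- On $[0,t_0]$, we have $h(t)\le\mu/t_0+\rho\lambda(t_0-t)$. The contribution is at most $3\mu/2$.
- On $[t_0,\min\{t_1,1\}]$, we have $h(t)\le\mu/t$. The contribution is at most $\frac12\mu\ln\rho$.
- On $[t_1,1]$, if $t_1<1$, we have $h(t)\le\mu/t_1-\lambda(t-t_1)$. The contribution is at most $\mu/2$.

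For the last claim, note that $0<\int_0^1h\le h(0)-\lambda/2$. Therefore $h(1/(4\rho))\ge h(0)-\lambda/4\ge h(0)/2$, and $\mu\ge h(0)/(8\rho)$. On the other hand, any maximizer $t$ satisfies $\mu\le th(0)$. ■

**Proof of Theorem 5.** Put $\eta=\varepsilon/4$ and $G=H(0)$. Starting from $z_0=0$, take

$$z_{j+1}\in\arg\min_{y\in K}\Big\{f(z_j)'(y-z_j)+\frac\rho2G[y-z_j]\Big\}.$$

The analysis of this step is the one in [9]. Let $z^*$ minimize $F$ on $K$. Use $G/\rho\preceq H\preceq\rho G$ and the test point $z_j+\rho^{-2}(z^*-z_j)$ to obtain

$$F(z_{j+1})-F(z_j)\le\rho^{-2}\Big(f(z_j)'(z^*-z_j)+\frac1{2\rho}G[z^*-z_j]\Big)\le\rho^{-2}\big(F(z^*)-F(z_j)\big).$$

After $\lceil\rho^2\ln(1/\eta)\rceil$ steps, we reach a point $d$ with $F(0)-F(d)\ge(1-\eta)\Delta$.

Now query the points $td$ for $t=(1-\eta)^i$, $0\le i\le\lceil\eta^{-1}\ln(8\rho)\rceil$. Return the largest of zero and the values $v(td)$. This output $\hat V$ is at most $V$, and it is exact if $\Delta=0$.

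If $\Delta>0$, Lemma 5 applies to $h(t)=-f(td)'d$ with $\lambda=\min_{t\in[0,1]}H(td)[d]$. Here $th(t)=v(td)$ and $\int_0^1h=F(0)-F(d)$. For a maximizer $t^*$, the grid contains a point of $[(1-\eta)t^*,t^*]$. Since $h$ is nonincreasing, $\hat V\ge(1-\eta)\mu$. We conclude that

$$V\le\Delta\le(1-\eta)^{-2}\big(2+\tfrac12\ln\rho\big)\hat V\le(1+\varepsilon)\big(2+\tfrac12\ln\rho\big)\hat V.\quad■$$

### 5.2 The Lower Bound

A logarithmic objective spreads its decrease over many scales and has a bounded dual gap. We hide a direction along which the same decrease occurs linearly.

**Theorem 6** *Let $\rho\ge e^{16}$ and $n\ge2$, and let $K$ be the ball of radius $2$ about the origin. Every randomized method that achieves the factor $\frac12\ln\rho-7$ under Assumptions 1–3 makes at least $\frac13\exp\big((n-1)/(4\rho)\big)$ queries.*

**Proof.** Put $r=\sqrt{2/(\rho-1)}$, and define

$$\ell(s)=\begin{cases}-\ln(1+s/r),&s\ge0,\\-s/r,&s\le0,\end{cases}\qquad\Gamma(s,t)=\max\Big\{\ell(s),\ \frac{t-s}r-2\Big\}.$$

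Both functions are convex. Since $\ell(s)\ge-s/r$, we have $\Gamma(s,t)=\ell(s)$ whenever $t\le2r$.

Choose a smooth probability density $\pi$ supported in $[-1,1]$ with $\int|\dot\pi|\le2$. Any smooth unimodal density of height at most one will do. Let $\bar\ell$ and $\bar\Gamma$ be obtained by convolution with $r^{-1}\pi(\cdot/r)$ in each variable. They are smooth and convex, and $\bar\Gamma(s,t)=\bar\ell(s)$ for $t\le r$.

Almost everywhere, each partial derivative of $\Gamma$ lies in a fixed interval of length $1/r$. Since $\int\dot\pi=0$, we may subtract the midpoint of that interval when differentiating the convolution again. This bounds each diagonal entry of $\nabla^2\bar\Gamma$ by $\frac1{2r}\cdot\frac2r=1/r^2$. Consequently

$$0\preceq\nabla^2\bar\Gamma\preceq(2/r^2)I=(\rho-1)I.$$

The same bound holds for the second derivative of $\bar\ell$.

Fix a unit vector $e$, and let $w$ be a uniform unit vector in $e^\perp$. Let $f_A$ and $f_B$ be the gradients of

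$$F_A(y)=\bar\ell(e'y)+\tfrac12|y|^2,\qquad F_B(y)=\bar\Gamma(e'y,w'y)+\tfrac12|y|^2.$$

Their Jacobians lie between $I$ and $\rho I$, so both are admissible.

We have $-\dot\ell(s)=1/(r+s_+)$. Averaging over shifts of size at most $r$ shows that the derivative of $\bar\ell$ is negative everywhere, and is at least $-1/s$ for $s>0$. Hence $V(f_A)\le1$.

Next, put $t_*=1-r(\ln(1/r)-4)\in(0,1)$. On the square $|s-1|\le r$, $|t-t_*|\le r$,

$$\frac{t-s}r-2\ge-\ln(1/r)\ge\ell(s).$$

Therefore $\nabla\bar\Gamma(1,t_*)=(-1/r,1/r)$. At $z=e+t_*w\in K$, this gives

$$V(f_B)\ge\frac{1-t_*}r-1-t_*^2\ge\ln(1/r)-6>\tfrac12\ln\rho-7,$$

where we used $\ln(1/r)\ge\frac12\ln\rho-\ln2$.

The two functions agree near every point with $w'y<r$. By (4), each query of the run on $f_A$ violates this inequality with probability at most $\exp(-(n-1)r^2/8)\le\exp(-(n-1)/(4\rho))$. A union bound and Lemma 3 finish the proof. ■

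## 6 Conclusions

The quadratic model of Perakis and Zaretsky uses a single query. In high dimension, it is optimal within a factor of about four among all deterministic methods that make subexponentially many queries. Randomization improves its guarantee from $\rho^2$ to $\rho+1$ at a cost independent of the dimension, and symmetry improves it to $\frac12\ln\rho+O(1)$. In both cases, a further improvement by a suitable additive constant takes exponentially many queries for fixed $\rho$.

Some questions remain. The leading constant for deterministic methods lies between $1/4$ and $1$, and we have not determined it. The instances in Theorem 1 have no uniform bound on the second derivatives of $f$, so that theorem does not cover classes with such a bound. We have not optimized the powers of $\rho$ in the dimension requirements, or the number of queries in Theorem 5.
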